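# Splitting Four Operators When Only Their Sum Is Monotone: Optimal Methods and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+L^*BLx+Cx+Dx$ when the whole sum is monotone, but neither $C$ nor $A+C$ need be. For Lipschitz $C$ and $B$ with bounded range, we show that the optimal number of resolvent, linear and forward evaluations needed to reach a residual $\varepsilon$ is of order $\varepsilon^{-3/2}$. When $A+C$ is monotone, order $\varepsilon^{-1}$ suffices up to logarithms. For $\alpha$-Hölder $C$, the optimal order is $\varepsilon^{-(2+\alpha)/(1+\alpha)}$. A randomized method attains these dimension-free bounds, and a deterministic method attains them up to logarithms. For Lipschitz $C$ and an arbitrary maximally monotone $B$ satisfying the usual qualification condition, we obtain a strongly convergent method with the same exponent.

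**Keywords.** Operator splitting, monotone inclusions, primal-dual algorithms, oracle complexity, lower bounds.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 90C25, 90C60.

## 1. Introduction

Consider the problem of finding a zero of $A+L^*BL+C+D$, where $A$ and $B$ are accessed through their resolvents, $L$ is linear, $C$ is Lipschitz, and $D$ is cocoercive. The case $C=0$ is solved by the Condat–Vũ algorithm [11, 26], and the case $B=0$ by forward-backward-half-forward splitting [8]. Roldán [23] unified the two in the forward primal-dual half-forward algorithm (FPDHF).

His theorem allows $C$ to be nonmonotone, as happens under adjoint mismatch, provided that $A+C$ is monotone. Thus $A$ may compensate for $C$, but the composite term may not. This restriction concerns the way the problem is split. The proximal point algorithm needs only the whole sum to be monotone. We ask whether that is also enough for splitting, and at what cost.

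Several results permit compensation between operators. In [12, 14, 16], a negative monotonicity modulus of one term is offset by a positive modulus of another. Rockafellar [22] elicits monotonicity by adding a multiple of a projector. Semimonotonicity and weak Minty conditions are used in [13] and, most recently, in [2, 20]. These works require a quadratic inequality whose coefficients enter the step-sizes. Monotonicity of the sum provides no such coefficients, since the compensation may change from point to point. Under this hypothesis alone, the only approach known to us is an inexact proximal point method with an inner primal-dual loop, which uses about $\varepsilon^{-2}$ evaluations.

We prove that the correct order is $\varepsilon^{-3/2}$, and we find the exponent for every Hölder class of $C$. Splitting therefore remains possible, but it is polynomially slower than under the hypothesis of [23]. The closest phenomenon we know concerns convex averages of many smooth nonconvex functions [4, 28]. There, the loss is in the number of summands, whereas here it is in the accuracy.

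The upper bounds use several known ideas:

- the accelerated primal-dual method [7, 9];
- Tseng's correction [25], in the hybrid proximal extragradient form [24];
- recursive regularization [3, 10];
- multilevel debiasing [21], applied to proximal problems in [1, 5] and to gradients of tunable accuracy in [19].

The additional ingredients are a procedure that produces exact points in the graph of the sum without a Lipschitz assumption, a recursion that removes the randomness, and a hard instance of convection-diffusion type.

Section 2 states the problem and the main theorem, and Section 3 fixes notation. The methods are analyzed in Section 4 and the lower bound is proved in Section 5. Section 6 treats unbounded $B$ and constrained problems.

## 2. Problem Statement and Main Result

We work with a normalized problem.

**Problem 2.1.** Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces, let $\alpha\in\,]0,1]$, and let $\nu\ge1$. Let $A\colon\mathcal H\to2^{\mathcal H}$ and $B\colon\mathcal G\to2^{\mathcal G}$ be maximally monotone, with $\|u\|\le\nu$ for every $u\in\operatorname{ran}B$. Let $L\colon\mathcal H\to\mathcal G$ be linear with $\|L\|\le1$, and let $C\colon\mathcal H\to\mathcal H$ satisfy
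$$\|Cx-Cy\|\le\max\{\|x-y\|^\alpha,\|x-y\|\}\qquad(x,y\in\mathcal H).$$
Suppose that
$$M=A+L^*BL+C$$
is monotone and has a zero in the closed unit ball. The problem is to find a zero of $M$.

The four-operator inclusion of [23], with $\operatorname{ran}B$ bounded, reduces to this form. If $A$ is maximally $\rho$-monotone with $\rho\le0$, replace $(A,C,D)$ by $(A-\rho\,\mathrm{Id},\,C+D+\rho\,\mathrm{Id},\,0)$. The new resolvents are rescaled resolvents of $A$. Let $\zeta$ be a Lipschitz constant of the new $C$, and let $R$ bound the norm of a solution. After rescaling $L$ and $B$, the operator $(\zeta R)^{-1}M(R\,\cdot)$ fits Problem 2.1 with
$$\alpha=1,\qquad \nu=\max\Big\{1,\ \frac{\|L\|}{\zeta R}\sup_{u\in\operatorname{ran}B}\|u\|\Big\}.$$
The range of $B$ is bounded, for example, when $B$ is the subdifferential of a Lipschitz convex regularizer.

A *call* is one evaluation of $J_{\gamma A}$, $J_{\gamma B}$, $L$, $L^*$, or $C$, at any point and with any $\gamma>0$. A *method* knows the spaces, $\alpha$, $\nu$, and the target accuracy. It chooses its calls and its output as arbitrary functions of the previous answers. A randomized method may also use a random seed, and its queries and output are assumed to be strongly measurable.

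The operator $M$ is maximally monotone (Corollary 4.4), so we measure accuracy by the residual
$$\varrho(x)=\|x-J_Mx\|.$$

**Theorem 2.2.** *Set $p=(2+\alpha)/(1+\alpha)$. There is a constant $c$, depending only on $\alpha$, such that the following hold for all $\nu\ge1$ and $\varepsilon\in\,]0,1/c]$.*

1. *A randomized method returns $x$ with $\mathbb E\varrho(x)\le\varepsilon$ on every instance of Problem 2.1, using at most $c\nu\varepsilon^{-p}$ calls in expectation. At most $c\varepsilon^{-2/(1+\alpha)}$ calls are made to $C$.*
2. *A deterministic method returns $x$ with $\varrho(x)\le\varepsilon$ on every instance, using at most $c\nu\varepsilon^{-p}\log^c(1/\varepsilon)$ calls.*
3. *If $\mathcal H=\mathcal G$ has dimension at least $c\nu\varepsilon^{-p}$, every deterministic method that guarantees $\varrho(x)\le\varepsilon$ makes at least $\nu\varepsilon^{-p}/c$ calls on some instance. If $\mathcal H=\mathcal G$ is nonseparable, the same bound holds for the expected number of calls of every randomized method that guarantees $\mathbb E\varrho(x)\le\varepsilon$.*

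*In the instances used for assertion 3, $L=\mathrm{Id}$ and $A$ and $B$ are subdifferentials.*

The number of calls to $C$ in assertion 1 has the classical order for monotone Hölder operators [17]. The additional cost falls on the resolvents and on $L$ and $L^*$.

## 3. Preliminaries and Notation

We use the notation of [6]. The letter $c$ denotes positive constants that depend only on $\alpha$ and may change between occurrences. The constants $c_0,c_1\ge1$ are fixed once introduced.

If $G$ is maximally monotone and $\gamma>0$, then $\operatorname{gra}G$ is closed, and both $J_{\gamma G}=(\mathrm{Id}+\gamma G)^{-1}$ and $\mathrm{Id}-J_{\gamma G}$ are nonexpansive on $\mathcal H$. Hence
$$\|z-J_{\gamma G}z\|\le\|z-y\|+\gamma\|g\|\qquad\text{for }z\in\mathcal H,\ (y,g)\in\operatorname{gra}G.\tag{3.1}$$
A resolvent of $B^{-1}$ costs one call, since $J_{\sigma B^{-1}}u=u-\sigma J_{B/\sigma}(u/\sigma)$.

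Set $S=A+L^*BL$. By [6, Theorem 25.3], $S$ is maximally monotone whenever
$$\operatorname{cone}\big(\operatorname{dom}B-L(\operatorname{dom}A)\big)\ \text{ is a closed linear subspace.}\tag{3.2}$$
This holds in Problem 2.1, because a maximally monotone operator with bounded range has full domain [6, Corollary 21.25]. A *multiplier* of $(y,s)\in\operatorname{gra}S$ is a vector $u\in BLy$ such that $s-L^*u\in Ay$.

Considering separately $\|x-y\|\le t$ and $\|x-y\|\ge t$ gives
$$\|Cx-Cy\|\le t^\alpha+t^{\alpha-1}\|x-y\|\qquad(0<t\le1).\tag{3.3}$$

## 4. Convergence Theory

An inexact resolvent of $S$ does not give a point of $\operatorname{gra}M$, and monotonicity can be used only at such points. We therefore work with exact graph points, which are defined as limits and evaluated only as accurately as needed.

### 4.1. Steps on the graph of the sum

The inner solver is a version of the accelerated primal-dual method [7, 9]. Given $w\in\mathcal H$ and $\gamma>0$, set $x_{-1}=x_0=J_{\gamma A}w$ and $u_0=0$, and iterate
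$$(\forall k\ge1)\quad\left\lfloor\begin{aligned}
u_k&=J_{\frac{k}{2\gamma}B^{-1}}\Big(u_{k-1}+\tfrac1{2\gamma}L\big(kx_{k-1}+(k-1)(x_{k-1}-x_{k-2})\big)\Big)\\
x_k&=J_{\frac{2\gamma}{k+3}A}\Big(\tfrac{(k+1)x_{k-1}+2(w-\gamma L^*u_k)}{k+3}\Big).
\end{aligned}\right.\tag{4.1}$$

**Proposition 4.1.** *Let $y=J_{\gamma S}w$ and let $u$ be a multiplier of $(y,(w-y)/\gamma)$. Then $\|x_n-y\|\le3\gamma\|u\|/n$ for every $n\ge1$.*

*Proof.* Set
$$\xi_k=x_k-y,\quad d_k=x_k-x_{k-1},\quad \upsilon_k=\gamma(u_k-u),\quad \omega_k=\upsilon_k+\tfrac k2Ld_k,\quad \pi_k=\tfrac{k(k+1)}2.$$
Monotonicity of $A$ and of $B^{-1}$ gives
$$\begin{aligned}
0&\le\langle-(k+1)d_k-2\xi_k-2L^*\upsilon_k\mid\xi_k\rangle,\\
0&\le\langle2(\upsilon_{k-1}-\upsilon_k)+L(k\xi_{k-1}+(k-1)d_{k-1})\mid\upsilon_k\rangle.
\end{aligned}$$
Adding $k$ times the first inequality to twice the second yields
$$0\le\pi_k\big(\|\xi_{k-1}\|^2-\|\xi_k\|^2-\|d_k\|^2\big)-2k\|\xi_k\|^2+4\langle\omega_{k-1}-\omega_k\mid\upsilon_k\rangle.$$
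The last term is at most $2\|\omega_{k-1}\|^2-2\|\omega_k\|^2+2\|\omega_k-\upsilon_k\|^2$, and $2\|\omega_k-\upsilon_k\|^2\le\pi_k\|d_k\|^2$. Since $\pi_{k+1}\le\pi_k+2k$, the sequence $\pi_{k+1}\|\xi_k\|^2+2\|\omega_k\|^2$ is nonincreasing. Its initial value is at most $3\gamma^2\|u\|^2$, because $y=J_{\gamma A}(w-\gamma L^*u)$. We conclude using $\pi_{n+1}\ge n^2/2$. ∎

For the rest of this section, $G$ denotes an operator
$$G=M+\mu\,\mathrm{Id}-b=S+C_G,\qquad C_G=C+\mu\,\mathrm{Id}-b,$$
where $\mu\ge0$ and $b\in\mathcal H$ are known. A pair $(y,g)\in\operatorname{gra}G$ is a *$(\gamma,\Delta)$-step at $z$* if
$$\|\gamma g+y-z\|\le\tfrac12\|y-z\|+\Delta.\tag{4.2}$$

A pair $(y,v)\in\operatorname{gra}M$ is *available* if, for every $\eta\in\,]0,1]$, we can deterministically compute $(\tilde y,\tilde v)$ with
$$\|\tilde y-y\|\le\eta^{1/\alpha},\qquad\|\tilde v-v\|\le\eta,\tag{4.3}$$
using at most $c\nu/\eta$ further calls, one of them to $C$. In this case we also call $(y,v+\mu y-b)\in\operatorname{gra}G$ available.

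**Algorithm 4.2.** Let $z\in\mathcal H$ and $t\in\,]0,1]$, and suppose that $\mu\le t^{\alpha-1}$. Set $t_j=2^{-j}t$, $\gamma_j=t_j^{1-\alpha}/4$, and $w_0=z-\gamma_0C_Gz$. Define
$$(\forall j\ge0)\quad\left\lfloor\begin{aligned}
&\tilde y_j=\text{the output of }\lceil\nu t_j^{-\alpha}\rceil\text{ iterations of (4.1) for }(w_j,\gamma_j)\\
&\tilde s_j=(w_j-\tilde y_j)/\gamma_j\\
&w_{j+1}=\tilde y_j+\gamma_{j+1}\tilde s_j.
\end{aligned}\right.$$
Stage $j=0$ is executed immediately. Later stages are executed on demand.

**Proposition 4.3.** *The sequence $(\tilde y_j,\tilde s_j)$ converges strongly to some $(y,s)\in\operatorname{gra}S$. With $g=s+C_Gy$, the pair $(y,g)$ is a $(\gamma_0,c_0t)$-step at $z$. It is available after stage $0$, which costs at most $c\nu t^{-\alpha}$ calls, one of them to $C$.*

*Proof.* Let $y_j=J_{\gamma_jS}w_j$ and $s_j=(w_j-y_j)/\gamma_j\in Sy_j$. Proposition 4.1 gives $\|\tilde y_j-y_j\|\le t_j$, and hence $\|\tilde s_j-s_j\|\le4t_j^\alpha$. Moreover, $y_j=J_{\gamma_{j+1}S}(y_j+\gamma_{j+1}s_j)$, and
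$$w_{j+1}-(y_j+\gamma_{j+1}s_j)=\Big(1-\frac{\gamma_{j+1}}{\gamma_j}\Big)(\tilde y_j-y_j)$$
has norm at most $t_j$. By nonexpansiveness,
$$\|y_{j+1}-y_j\|\le t_j,\qquad\|s_{j+1}-s_j\|\le t_j/\gamma_{j+1}\le8t_j^\alpha.$$
Thus $(y_j,s_j)$ converges to some $(y,s)\in\operatorname{gra}S$. Summing these bounds and using (3.3), we get
$$\|\tilde y_j-y\|\le3t_j,\qquad\|\tilde s_j-s\|+\|C\tilde y_j-Cy\|\le ct_j^\alpha.$$

Given $\eta$, take the least $j$ for which these bounds imply (4.3) with $\tilde y=\tilde y_j$ and $\tilde v=\tilde s_j+C\tilde y_j$. If $j=0$, one further call suffices. Otherwise $t_j^\alpha\ge\eta/c$, and the cost is at most $c\nu\sum_{i\le j}t_i^{-\alpha}\le c\nu/\eta$. This proves availability.

Finally, $y_0+\gamma_0s_0=z-\gamma_0C_Gz$, so
$$\gamma_0g+y-z=(y-y_0)+\gamma_0(s-s_0)+\gamma_0(C_Gy-C_Gz).$$
The first two terms have norm at most $ct$. By (3.3) and $\mu\le t^{\alpha-1}$, the third has norm at most $t/4+\|y-z\|/2$. ∎

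**Corollary 4.4.** *The operator $M$ is maximally monotone.*

*Proof.* Let $(z,b)$ be monotonically related to $\operatorname{gra}M$, and apply Proposition 4.3 to $G=M-b$. Since $\langle g\mid y-z\rangle\ge0$, the left side of (4.2) dominates both $\|y-z\|$ and $\gamma_0\|g\|$. Thus $\|y-z\|\le2c_0t$ and $\|g\|\le8c_0t^\alpha$. The graph of $S+C$ is closed, so letting $t\downarrow0$ gives $b\in Mz$. ∎

### 4.2. Halving the distance to a zero

When $\mu>0$, the operator $G$ has a unique zero $x_G$. For a $(\gamma,\Delta)$-step at $z$, strong monotonicity and (4.2) give
$$\begin{aligned}
\|z-\gamma g-x_G\|^2&=\|z-x_G\|^2-2\gamma\langle g\mid y-x_G\rangle+\|\gamma g+y-z\|^2-\|y-z\|^2\\
&\le\|z-x_G\|^2-2\gamma\mu\|y-x_G\|^2-\tfrac12\|y-z\|^2+2\Delta^2.
\end{aligned}\tag{4.4}$$

Let $0<r\le1$ and $0<\mu\le r^{\alpha-1}$. A *$(\mu,r)$-task* consists of $G$ and a point $x$ with $\|x-x_G\|\le r$. Its *size* is
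$$m=m(\mu,r)=(r^{\alpha-1}/\mu)^{1/(1+\alpha)}\ge1.$$
To *halve* the task is to find $x'$ with $\|x'-x_G\|\le r/2$. For randomized methods, $b$, $x$, and $x'$ may be random. These two distance bounds are then understood in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, and costs are expected costs.

**Lemma 4.5.** *Consider a $(\mu,r)$-task, an available pair $(y,g)\in\operatorname{gra}G$, and $0<\eta\le r^\alpha$. At cost $c\nu/\eta$, with at most three calls to $C$, we can compute either of the following:*

1. *a deterministic $\hat g$ with $\|\hat g-g\|\le\eta$;*
2. *a random $\hat g$ such that, conditionally on the past, $\mathbb E\hat g=g$ and $\mathbb E\|\hat g-g\|^2\le\eta^2$.*

*Proof.* Since $\mu(\eta/2)^{1/\alpha}\le\eta/2$, assertion 1 follows from (4.3) with tolerance $\eta/2$.

For assertion 2, let $g_i$ be the deterministic approximation with tolerance $2^{-i}\eta/4$. As in [21], draw $i\ge1$ with probability $2\cdot3^{-i}$ and set
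$$\hat g=g_0+\tfrac12\,3^i(g_i-g_{i-1}).$$
The expectation telescopes to $g$. The variance is at most
$$\mathbb E\|\hat g-g_0\|^2\le\tfrac9{32}\eta^2\sum_{i\ge1}(3/4)^i\le\eta^2.$$
The expected cost is at most $(c\nu/\eta)\sum_{i\ge1}(2/3)^i$. ∎

**Proposition 4.6.** *Consider a $(\mu,r)$-task and let $q\ge4$. Set $\gamma=1/(q\mu)$, $\Delta=r/\sqrt{32q}$, and $z_0=x$. For $k\ge1$, let $(y_k,g_k)$ be a $(\gamma,\Delta)$-step at $z_{k-1}$ and set*
$$z_k=z_{k-1}-\gamma\hat g_k.\tag{4.5}$$
*Suppose that one of the following holds for all $k$:*

1. *everything is deterministic and $\|\hat g_k-g_k\|\le\mu r/48$;*
2. *conditionally on the past, $\hat g_k$ has mean $g_k$ and variance at most $q\mu^2r^2/16$.*

*Then $z_{\lceil3q\rceil}$ halves the task. In case 1, $\|z_k-x_G\|\le r$ for every $k$.*

*Proof.* Since $\gamma\mu\le1/4$ and $\|z-x_G\|^2\le2\|y-x_G\|^2+2\|y-z\|^2$, inequality (4.4) implies
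$$\|z_{k-1}-\gamma g_k-x_G\|^2\le\Big(1-\frac1q\Big)\|z_{k-1}-x_G\|^2+\frac{r^2}{16q}.$$
In case 1, suppose that $\|z_{k-1}-x_G\|\le r$. The right side is then at most $r^2$. As $\gamma\|\hat g_k-g_k\|\le r/(48q)$, we obtain
$$\|z_k-x_G\|^2\le\Big(1-\frac1q\Big)\|z_{k-1}-x_G\|^2+\frac{r^2}{8q},$$
which also continues the induction. In case 2, the same recursion holds in expectation. After $\lceil3q\rceil$ steps, the bound is at most $(e^{-3}+1/8)r^2\le r^2/4$. ∎

**Corollary 4.7.** *A $(\mu,r)$-task of size $m$ can be halved by a randomized method at cost $c\nu m/(\mu r)$, with at most $cm^2$ calls to $C$. It can be halved deterministically at cost $c\nu m^2/(\mu r)$.*

*Proof.* Set $t=r/m$, so that $\mu=t^{\alpha-1}m^{-2}$ and $t^\alpha=\mu rm$. Generate the steps by Algorithm 4.2 at scale $\theta t$, where $\theta=1/(128c_0^2)$. Then $\gamma=(\theta t)^{1-\alpha}/4$, and
$$q=4m^2\theta^{\alpha-1}\in[4m^2,cm^2],\qquad c_0\theta t\le r/\sqrt{32q}.$$
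Each step becomes available at cost $c\nu/(\mu rm)$. Apply Lemma 4.5 with $\eta=\mu rm/2$ in the randomized case and $\eta=\mu r/48$ in the deterministic case. Proposition 4.6 gives both assertions. ∎

### 4.3. Small residuals and removal of randomness

The next proposition adapts recursive regularization [3, 10].

**Proposition 4.8.** *Consider a $(\mu,r)$-task of size $m$ and let $K\ge1$. Suppose that every $(\mu',r')$-task of size $m'\le m$ can be halved at cost $K\nu m'/(\mu'r')$. Then, at cost $cK\nu m/(\mu r)$, we obtain an available pair $(y,g)\in\operatorname{gra}G$ with*
$$\|g\|\le c_1\mu r.$$
*For randomized halving, the bound holds in root mean square.*

*Proof.* Set $r_i=2^{-i}r$ and $\mu_i=2^{(1-\alpha/4)i}\mu$. Then
$$m_i:=m(\mu_i,r_i)=2^{-\frac{3\alpha i}{4+4\alpha}}m,\qquad \mu_ir_i=2^{-\alpha i/4}\mu r,\qquad\frac{m_i}{\mu_ir_i}\le2^{-\alpha i/8}\frac m{\mu r}.\tag{4.6}$$
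Let $I$ be the last index with $m_I\ge1$. Note that $m_I\le2$.

Start from $(G_0,x_0)=(G,x)$. For $i<I$, halve the $(\mu_i,r_i)$-task $(G_i,x_i)$ to obtain $x_{i+1}$, and set
$$G_{i+1}=G_i+(\mu_{i+1}-\mu_i)(\mathrm{Id}-x_{i+1}).$$
The zero of $G_{i+1}$ is a resolvent of $G_i$ evaluated at $x_{i+1}$. By (3.1), $(G_{i+1},x_{i+1})$ is therefore a $(\mu_{i+1},r_{i+1})$-task. Also $\|x_{i+1}-x_i\|\le r_i+r_{i+1}$, so $\|x_I-x_i\|\le3r_i$.

Apply Algorithm 4.2 to $G_I$ at $x_I$ with $t=r_I$, obtaining $(y,g_I)$. Nonnegativity of the left side of (4.4) gives $\|y-x_I\|\le cr_I$. Then (4.2) gives
$$\|g_I\|\le cr_I^\alpha=c\,m_I^{1+\alpha}\mu_Ir_I\le c\mu_Ir_I.$$
Consequently,
$$g=g_I-\sum_{i=1}^I(\mu_i-\mu_{i-1})(y-x_i)\in Gy$$
satisfies $\|g\|\le c\sum_{i\ge0}\mu_ir_i\le c_1\mu r$.

The final step costs at most $c\nu r_I^{-\alpha}\le c\nu m_I/(\mu_Ir_I)$, so the total cost follows from (4.6). By Minkowski's inequality, the same estimates hold in root mean square. ∎

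Deterministic errors can add up, so each update (4.5) requires an accurate value of $g_k$. We make these updates rarer by taking longer steps, which are computed recursively.

**Proposition 4.9.** *Every $(\mu,r)$-task of size $m$ can be halved deterministically at cost $c\nu m\log^c(2+m)/(\mu r)$.*

*Proof.* Fix a sufficiently large threshold $m_*\ge4$, depending only on $\alpha$. For $m\le m_*$, use Corollary 4.7.

Let $m>m_*$, and suppose that tasks of size at most $m^{2/3}$ can be halved with constant $K\ge1$, in the sense of Proposition 4.8. We apply case 1 of Proposition 4.6 with $q=m$. Thus $\gamma=1/(m\mu)$ and $\Delta=r/\sqrt{32m}$.

To construct a step at the current iterate $z$, set
$$G'=G+\gamma^{-1}(\mathrm{Id}-z),\qquad\mu'=(m+1)\mu.$$
By (3.1) and Proposition 4.6, $\|z-x_{G'}\|\le\|z-x_G\|\le r$. Let $J$ be the least nonnegative integer such that $r'=2^{-J}r$ satisfies $2c_1r'\le\Delta$. Then $2^J\le c\sqrt m$. For $0\le j\le J$,
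$$m(\mu',2^{-j}r)^{1+\alpha}=\frac{2^{(1-\alpha)j}m^{1+\alpha}}{m+1}\in\Big[\tfrac12m^\alpha,\ cm^{(1+\alpha)/2}\Big].$$
For $m_*$ large enough, these sizes all lie between $1$ and $c\sqrt m\le m^{2/3}$.

We may therefore halve the task $(G',z)$ successively $J$ times and then apply Proposition 4.8. The costs sum geometrically to at most
$$\frac{cK\nu\sqrt m}{\mu'r'}\le\frac{cK\nu}{\mu r}.$$
We obtain an available pair $(y,g')\in\operatorname{gra}G'$ with $\gamma\|g'\|\le2c_1r'\le\Delta$. Setting $g=g'-(y-z)/\gamma$ gives the required step for $G$.

Evaluating $g$ within $\mu r/48$ costs another $c\nu/(\mu r)$ calls. There are $\lceil3m\rceil$ steps, so the task is halved with constant $cK$. The recursion replaces $m$ by at most $m^{2/3}$ and hence has depth $O(\log\log m)$. The resulting constant is at most $c\log^c(2+m)$. ∎

*Proof of assertions 1 and 2 of Theorem 2.2.* Set $\mu=\varepsilon/(4c_1+2)$ and $G=M+\mu\,\mathrm{Id}$. By (3.1), $\|x_G\|=\|J_{M/\mu}0\|\le1$. Thus $(G,0)$ is a $(\mu,1)$-task of size $m=\mu^{-1/(1+\alpha)}$, and $m/\mu=\mu^{-p}$.

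Apply Proposition 4.8, using Corollary 4.7 for assertion 1 and Proposition 4.9 for assertion 2. Strong monotonicity gives $\mu\|y-x_G\|\le\|g\|$. Hence $v=g-\mu y\in My$ satisfies
$$\|v\|\le2\|g\|+\mu\le\varepsilon/2,$$
in root mean square in the randomized case. Return $\tilde y$ from (4.3) with $\eta=\varepsilon/2$. The residual bound follows from (3.1). The randomized method calls $C$ at most $c\sum_im_i^2\le cm^2$ times. ∎

**Remark 4.10.** Suppose that $\alpha=1$ and that $A+C$ is monotone, as in [23]. A task can then be halved by running FPDHF on $G$ from $(x,0)$, with step-sizes $\tau=r/(4\nu)$ and $\sigma=\nu/r$.

Indeed, $C_G$ is $2$-Lipschitz and $A+C_G$ is $\mu$-strongly monotone. Keeping the strong monotonicity term in the first inequality of the proof of [23, Proposition 4.1] gives, in the notation used there,
$$0\le\Gamma_{n+1}\le\Gamma_n-2\tau\mu\|z_{n+1}-x_G\|^2,\qquad\Gamma_0\le2r^2.$$
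The average of $\lceil16\nu/(\mu r)\rceil$ points $z_n$ thus halves the task.

Now take $r=1$ and $\mu_i=2^i\mu$ in the proof of Proposition 4.8. There are $O(\log(1/\mu))$ stages, each of cost $c\nu/\mu$, and the residual is $O(\mu\log(1/\mu))$. Hence $O(\nu\varepsilon^{-1}\log^2(1/\varepsilon))$ calls suffice. Assertion 3 of Theorem 2.2 shows that no method keeps this order once monotonicity of $A+C$ is dropped.

## 5. Optimality

The hard instance is a chain of coordinates. Its forward operator couples coordinates at distance $n$, but never reveals a new one. Its nonmonotonicity is compensated by a nonlinear diffusion, whose resolvents reveal one coordinate per call.

### 5.1. The hard instance

Fix integers $n,\ell\ge1$ and set $d=n\ell$. For $\xi\in\mathbb R^d$, use the conventions $\xi_0=1$ and $\xi_j=0$ for $j>d$. Set $\delta_k=\xi_{k-1}-\xi_k$ for $1\le k\le d+1$, so that $\sum_k\delta_k=1$. Define
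$$X=\{\xi:1\ge\xi_1\ge\dots\ge\xi_d\ge0\},\qquad\varphi(\xi)=\tfrac23n^{3/2}\sum_{k=1}^{d+1}|\delta_k|^{3/2},$$
and
$$(T\xi)_j=\xi_{j+n}-\xi_j\qquad(1\le j\le d).$$

**Proposition 5.1.** *The following hold.*

1. *The map $\nabla\varphi+T$ is monotone on $X$, and $\|T\xi\|\le\sqrt n$ on $X$.*
2. *The point $\bar\xi_j=1-j/(d+1)$ satisfies $\nabla\varphi(\bar\xi)=0$ and*
$$\langle T\bar\xi\mid\xi-\bar\xi\rangle\ge\frac n4-\frac nd\sum_{j=1}^d\xi_j\qquad(\xi\in X).\tag{5.1}$$

*Proof.* 1. Let $\xi\in\operatorname{int}X$ and $w\in\mathbb R^d$, and extend $w$ by zero to $\mathbb Z$. Then
$$\langle Tw\mid w\rangle=-\frac12\sum_{j\in\mathbb Z}(w_j-w_{j+n})^2,\qquad\langle\nabla^2\varphi(\xi)w\mid w\rangle=\frac{n^{3/2}}2\sum_{k=1}^{d+1}\frac{(w_{k-1}-w_k)^2}{\sqrt{\delta_k}}.$$
Let $W_j=\{j+1,\dots,j+n\}\cap\{1,\dots,d+1\}$. Since $\sum_k\delta_k=1$, we have $\sum_{k\in W_j}\sqrt{\delta_k}\le\sqrt n$. The Cauchy–Schwarz inequality gives
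$$(w_j-w_{j+n})^2\le\sqrt n\sum_{k\in W_j}\frac{(w_{k-1}-w_k)^2}{\sqrt{\delta_k}}.$$
Each $k$ belongs to $n$ of the sets $W_j$. Summing over $j$ shows that $\langle(\nabla^2\varphi(\xi)+T)w\mid w\rangle\ge0$. Integration along segments proves monotonicity on $\operatorname{int}X$, and continuity extends it to $X$.

On $X$ we also have $|(T\xi)_j|\le1$ and $\sum_j|(T\xi)_j|=\sum_{j=1}^n\xi_j\le n$. This gives the norm bound.

2. All increments $\delta_k$ of $\bar\xi$ are equal, so $\nabla\varphi(\bar\xi)=0$. Moreover,
$$-(T\bar\xi)_j=\frac{\min\{n,d+1-j\}}{d+1}\in[0,n/d].$$
Using $\min\{n,i\}\ge ni/d$ for $1\le i\le d$, we obtain
$$-\langle T\bar\xi\mid\bar\xi\rangle=\frac1{(d+1)^2}\sum_{i=1}^di\min\{n,i\}\ge\frac{n(2d+1)}{6(d+1)}\ge\frac n4.$$
These two estimates give (5.1). ∎

As in the chain constructions of [27], write $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ contains the terms with $k$ even and $\varphi_1$ those with $k$ odd. The terms of $\varphi_1$ involve disjoint coordinates, so $\|\nabla\varphi_1\|^2\le2n^3\sum_k\delta_k=2n^3$ on $X$.

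Let $e_1,\dots,e_d$ be orthonormal in $\mathcal H$, and let $Q\xi=\sum_j\xi_je_j$. Define
$$f=\varphi_0\circ Q^*+\iota_{QX},\qquad h(x)=\min_{\xi\in X}\big(\varphi_1(\xi)+2n^{3/2}\|x-Q\xi\|\big).$$
The function $h$ is convex and $2n^{3/2}$-Lipschitz, and it equals $\varphi_1\circ Q^*$ on $QX$.

Let $\Pi$ be the projector onto the ball of radius $\sqrt n$ centered at $0$ in $\mathbb R^d$, and set $\kappa=1/(2\sqrt n\,\ell^{\alpha/2})$. Our instance is
$$Ax=\kappa\,\partial f(\sqrt d\,x),\quad Bx=\kappa\,\partial h(\sqrt d\,x),\quad L=\mathrm{Id},\quad Cx=\kappa\,Q\Pi(\sqrt d\,TQ^*x).\tag{5.2}$$

**Proposition 5.2.** *If $n\le\nu\ell^{\alpha/2}$, then (5.2) is an instance of Problem 2.1. If $1\le k\le d$ and $z\perp e_k,\dots,e_d$, the answer to a call at $z$ depends on $Q$ only through $e_1,\dots,e_k$.*

*Proof.* The range of $B$ is bounded by $2n^{3/2}\kappa=n\ell^{-\alpha/2}\le\nu$. Since $\|T\|\le2$,
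$$\|Cx-Cy\|\le2\kappa\min\{\sqrt d\,\|x-y\|,\sqrt n\}\le\|x-y\|^\alpha.$$
As $h$ is continuous, $\partial f+\partial h=\partial(f+h)$. Therefore
$$Mx=\kappa\big(N_{QX}+Q(\nabla\varphi+T)Q^*\big)(\sqrt d\,x).$$
This operator is monotone by Proposition 5.1. It has a zero, because a continuous variational inequality on the compact convex set $X$ has a solution. Its domain lies in the unit ball.

For the second assertion, let $E_i$ be the span of the first $i$ coordinate vectors of $\mathbb R^d$, and let $P_i$ be its projector. Both $T$ and $\Pi$ preserve $E_{k-1}$. This settles the calls to $C$.

The resolvents of $A$ and $B$ are rescaled proximity operators of $f$ and $h$. At a point $z'\perp e_k,\dots,e_d$, each is the unique $x$-component of the solutions of
$$\min_{x\in\mathcal H,\ \xi\in X}\ \varphi_a(\xi)+\Lambda\|x-Q\xi\|+\frac1{2\gamma}\|x-z'\|^2.$$
Here $(a,\Lambda)=(1,2n^{3/2})$ for $h$. For $f$, we have $a=0$, and the middle term is replaced by the constraint $x=Q\xi$.

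Choose $i\in\{k-1,k\}$ with the parity of $a$. The map $P_i$ preserves $X$, leaves $\delta_1,\dots,\delta_i$ unchanged, and sets $\delta_j=0$ for $j>i+1$. Since $\delta_{i+1}$ does not occur in $\varphi_a$, we have $\varphi_a(P_i\xi)\le\varphi_a(\xi)$.

Replacing $\xi$ by $P_i\xi$ and deleting the components of $x$ along $e_{i+1},\dots,e_d$ thus increases no term. We may restrict the minimization to $\xi\in E_i$, and the restricted problem involves only $e_1,\dots,e_i$. ∎

### 5.2. Proof of assertion 3 of Theorem 2.2

Set
$$\ell=\lfloor(100\varepsilon)^{-2/(1+\alpha)}\rfloor,\qquad n=\lfloor\nu\ell^{\alpha/2}\rfloor,\qquad N=\lfloor d/8\rfloor.$$
For small $\varepsilon$, both $d$ and $N$ are within constant factors of $\nu\varepsilon^{-p}$.

Consider first a deterministic method. We construct $Q$ by the resisting oracle argument of [18]. Let $z_k$ be the $k$th query point, or the output if the method has stopped before making a $k$th call.

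For $k=1,\dots,N+1$, choose a unit vector $e_k$ orthogonal to $z_1,\dots,z_k$ and $e_1,\dots,e_{k-1}$, and answer the call as in Proposition 5.2. Complete the orthonormal family with vectors orthogonal to $z_1,\dots,z_{N+1}$. Dimension $d+N+1$ suffices, and all the answers agree with the final instance.

If the method stops within $N$ calls, its output $x$ satisfies $Q^*x\in E_N$. Write $J_Mx=Q\xi/\sqrt d$ with $\xi\in X$, and set $\varrho=\varrho(x)$. Then $\|\xi-\sqrt d\,Q^*x\|\le\sqrt d\,\varrho$, so
$$\sum_{j=1}^d\xi_j\le N+d\varrho.$$

Apply monotonicity of $M$ to the graph points $(J_Mx,\,x-J_Mx)$ and $(Q\bar\xi/\sqrt d,\,\kappa QT\bar\xi)$. Since $\|\xi-\bar\xi\|\le\sqrt d$, inequality (5.1) gives
$$\varrho\ge\frac\kappa{\sqrt d}\langle T\bar\xi\mid\xi-\bar\xi\rangle\ge\frac12\ell^{-(1+\alpha)/2}\Big(\frac18-\varrho\Big).$$
It follows that $\varrho\ge\ell^{-(1+\alpha)/2}/24>4\varepsilon$. This proves the deterministic assertion.

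Now let the method be randomized and let $\mathcal H$ be nonseparable. A strongly measurable random vector lies almost surely in a fixed separable subspace. At stage $k$, choose a separable subspace $V_k\supset V_{k-1}$ that contains $e_1,\dots,e_{k-1}$ and, almost surely, $z_1,\dots,z_k$. Then choose a nonrandom unit vector $e_k\perp V_k$.

This induction is well defined. By Proposition 5.2, all completions of $e_1,\dots,e_{k-1}$ orthogonal to $V_{k-1}$ give almost surely the same first $k-1$ answers, and hence the same $z_k$. Complete the family orthogonally to $V_{N+1}$.

On the resulting instance, almost every run that stops within $N$ calls has residual greater than $4\varepsilon$. If $\mathbb E\varrho\le\varepsilon$, such runs have probability at most $1/4$. The expected number of calls is therefore at least $3N/4$. ∎

## 6. Applications

### 6.1. Extension to arbitrary maximally monotone $B$

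For Lipschitz $C$, the bound on $\operatorname{ran}B$ can be replaced by the qualification condition (3.2), and no constants need to be known.

**Theorem 6.1.** *Let $A$ and $B$ be maximally monotone, let $L$ be bounded and linear, and let $C$ be Lipschitz. Suppose that (3.2) holds and that $M=A+L^*BL+C$ is monotone and has a zero.*

*There is a deterministic method, using no constants of the problem, whose outputs converge strongly to the zero of $M$ of least norm. Its latest output after $N$ calls has residual $O(N^{-2/3}\log^cN)$. The exponent $c$ is absolute, and the implied constant depends on the instance.*

*Proof.* The operator $S$ is maximally monotone by (3.2). For small $\gamma$, the map $y\mapsto J_{\gamma S}(z-\gamma Cy)$ is a contraction for every $z$. Thus $\mathrm{Id}+\gamma M$ is surjective, and $M$ is maximally monotone.

*A bound on multipliers.* Let $V$ be the subspace in (3.2). If $e\perp V$, then $\langle e\mid\cdot\rangle$ is constant on $\operatorname{dom}B$ and $\langle L^*e\mid\cdot\rangle$ is constant on $\operatorname{dom}A$. By maximality, adding $e$ to a multiplier gives another multiplier. Every $(y,s)\in\operatorname{gra}S$ therefore has a multiplier $u\in V$.

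For fixed $(y',a')\in\operatorname{gra}A$ and $(z',u')\in\operatorname{gra}B$, adding the monotonicity inequalities of $A$ and $B$ gives
$$\langle u\mid z'-Ly'\rangle\le\langle s-a'\mid y-y'\rangle-\langle u'\mid Ly-z'\rangle.$$
Every vector of $V$ is a nonnegative multiple of some $z'-Ly'$. The vectors $u/((1+\|y\|)(1+\|s\|))$ thus form a weakly bounded subset of $V$. By the uniform boundedness principle, there is a finite $\beta$ such that
$$\|u\|\le\beta(1+\|y\|)(1+\|s\|).\tag{6.1}$$

*The method.* In epoch $k\ge2$, use the rescaled data
$$A_k=k^{-2}A(k\,\cdot),\quad B_k=k^{-1}B(k^2\,\cdot),\quad L_k=L/k,\quad C_k=k^{-2}C(k\,\cdot).$$
They give $S_k=k^{-2}S(k\,\cdot)$ and $M_k=k^{-2}M(k\,\cdot)$. For large $k$, they satisfy Problem 2.1 with $\alpha=1$, except possibly for the bound on $\operatorname{ran}B_k$.

Run the deterministic procedures of Section 4 with $\nu=k^5$ and $G=M_k+2^{-k}\mathrm{Id}$. Start from $0$ with $r=1$, halve until $r\le k^{-2}$, and apply Proposition 4.8. Compute $\tilde y$ within $2^{-k}$ of the resulting point $y$, and output $x_k=k\tilde y$. The number of calls depends only on $k$ and is $O(k^c2^{3k/2})$. In particular, every epoch terminates.

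*Validity for large $k$.* The bound on $B$ was used only to guarantee the accuracy of (4.1). Consider an ideal run in which any inaccurate output of (4.1) is replaced by the exact resolvent. All estimates of Section 4 hold for this run. We show that no replacement occurs.

A succession of halvings with radii $r,r/2,\dots$ keeps its iterates (4.5) within $4r\le4$ of its starting point. Each recursive call starts another such succession at a current iterate. The recursion has depth $O(\log k)$, so all these iterates have norm $O(\log k)$.

Every operator used has the form $M_k+\mu\,\mathrm{Id}-b$, where $\mu\le1$ and $b$ is a nonnegative combination of iterates with total weight at most $\mu$. For $\alpha=1$, Algorithm 4.2 has $\gamma_j=1/4$ and $w_j=w_0$ for all $j$. Thus every input $w$ of (4.1) has norm $O(k)$.

Let $x^*$ be a zero of $M$. The resolvent $J_{S_k/4}$ maps $x^*/k-Cx^*/(4k^2)$ to $x^*/k$. By nonexpansiveness, $y'=J_{S_k/4}w$ and $s'=4(w-y')$ have norm $O(k)$.

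Apply (6.1) to $(ky',k^2s')\in\operatorname{gra}S$ and divide the multiplier by $k$. This gives a multiplier of $(y',s')$ for the rescaled data, of norm $O(k^4)$. For large $k$ this is at most $\nu$. Proposition 4.1 then shows that the ideal and actual runs coincide.

*Convergence.* For large $k$, Proposition 4.8 gives $\|y-x_G\|\le ck^{-2}$ and a vector $v\in M_ky$ with $\|v\|\le c2^{-k}$. Since $(ky,k^2v)\in\operatorname{gra}M$, inequality (3.1) yields $\varrho(x_k)\le ck^22^{-k}$. Together with the cost of the epochs, this proves the rate.

Finally, $kx_G=J_{(2^k/k)M}0$ and $\|x_k-kx_G\|\to0$. For a maximally monotone $M$ with a zero, $J_{\gamma M}0$ converges strongly to the zero of least norm as $\gamma\to\infty$ [6, Theorem 23.44]. ∎

### 6.2. Variational inequalities and saddle point problems

Let $X\subset\mathcal H$ and $Y\subset\mathcal G$ be closed and convex, with $0\in\operatorname{sri}(Y-LX)$, and set $F=X\cap L^{-1}Y$. Consider the problem
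$$\text{find }x\in F\ \text{ such that }\ \langle Cx\mid y-x\rangle\ge0\quad\text{for all }y\in F.$$
Suppose that it has a solution and that $C$ is Lipschitz on $\mathcal H$. With $A=N_X$ and $B=N_Y$, Theorem 6.1 applies as soon as $C$ is monotone on the feasible set $F$. The method uses only $C$, $L$, $L^*$, and the separate projectors onto $X$ and $Y$. For the same splitting, the hypothesis of [23] requires monotonicity on all of $X$.

Taking $C=(\nabla_x\Psi,-\nabla_y\Psi)$ covers constrained saddle point problems in which $\Psi$ has a Lipschitz gradient and is convex-concave only on the product of the feasible sets.

## 7. Conclusion

Monotonicity of the whole sum, together with the usual qualification condition, is enough to split the four-operator inclusion. When $B$ has bounded range, the optimal dimension-free rate after $N$ calls is $N^{-2/3}$ for Lipschitz $C$ and $N^{-(1+\alpha)/(2+\alpha)}$ for $\alpha$-Hölder $C$.

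Two questions remain open: whether the logarithmic factor is necessary for deterministic methods, and whether the lower bound for unrestricted randomized methods holds in finite dimension. The constants have not been optimized, and we make no claim about numerical performance.

## References

[1] A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, ICML, 2024.

[2] J. H. Alcantara, M. N. Dao, A. Takeda, A splitting framework for composite semimonotone inclusions, arXiv:2608.16609.

[3] Z. Allen-Zhu, How to make the gradients small stochastically, NeurIPS, 2018.

[4] Z. Allen-Zhu, Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization, ICML, 2018.

[5] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Stochastic bias-reduced gradient methods, NeurIPS, 2021.

[6] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

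[7] R. I. Boţ, E. R. Csetnek, A. Heinrich, C. Hendrich, On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems, *Math. Program.* 150 (2015).

[8] L. M. Briceño-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, *SIAM J. Optim.* 28 (2018).

[9] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

[10] L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.* 25 (2024).

[11] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* 158 (2013).

[12] M. N. Dao, H. M. Phan, Adaptive Douglas–Rachford splitting algorithm for the sum of two operators, *SIAM J. Optim.* 29 (2019).

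[13] B. Evens, P. Latafat, P. Patrinos, Convergence of the Chambolle–Pock algorithm in the absence of monotonicity, arXiv:2312.06540.

[14] P. Giselsson, W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[16] T. Möllenhoff, E. Strekalovskiy, M. Moeller, D. Cremers, The primal-dual hybrid gradient method for semiconvex splittings, *SIAM J. Imaging Sci.* 8 (2015).

[17] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004).

[18] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] A. Paing, A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418.

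[20] J.-C. Pesquet, F. Roldán, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687.

[21] C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, *Oper. Res.* 63 (2015).

[22] R. T. Rockafellar, Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity, *Set-Valued Var. Anal.* 27 (2019).

[23] F. Roldán, Forward primal-dual half-forward algorithm for splitting four operators, arXiv:2310.17265.

[24] M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999).

[25] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000).

[26] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.* 38 (2013).

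[27] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.

[28] D. Zhou, Q. Gu, Lower bounds for smooth nonconvex finite-sum optimization, ICML, 2019.
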